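# Two-sided Error Bounds for Kron-based Reduction of Open Single-species Single-substrate Reaction Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the $\mathcal H_\infty$ error caused by Kron reduction of unmeasured complexes in stable, open, single-species single-substrate mass-action networks. We first sharpen the Gramian bound of Prawira Negara, Burohman and Jayawardhana and prove it without detailed balance, a case they left open. Even the sharpened bound can exceed the error by an arbitrarily large factor. We therefore assign to each complex a dilution index, computed from the full model alone. When $r$ complexes are retained, the error is at least the largest removed index and at most $r/\pi+155$ times the sum of the removed indices. Under detailed balance this factor becomes $\sqrt{2er}+33$. Both factors are independent of the rate constants and of the size of the network, and both are optimal up to an additive universal constant.

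**Index Terms.** Kron-based model-order reduction, a priori error bounds, generalized Gramians, positive systems, chemical reaction networks.

## I. Introduction

Kinetic models of chemical reaction networks (CRN) often contain many more species than can be measured. Kron reduction eliminates complexes through a Schur complement, and its result is again a reaction network. To use it, one has to decide which complexes to remove and to know what error their removal causes.

We study these questions for open single-species single-substrate (SS) CRN with mass-action kinetics,

$$\dot x=Ax+Bu,\qquad y=Cx,\qquad A=-(L+R). \tag{1}$$

Here $x\in\mathbb R^n$ contains the concentrations, $L$ is the weighted Laplacian of the reaction graph, the diagonal matrix $R$ contains the outflow constants, $u$ is the inflow and $y$ is the measurement.

For general stable linear systems, the error of balanced truncation lies between the largest discarded Hankel singular value and twice the sum of the discarded ones [1]. The same holds for balanced singular perturbation [2], but neither method preserves the network. Among structure-preserving methods, error bounds are available for clustering of passive systems [3], for compression of reversible Markov chains [4] and for interface-preserving projections [5]. The last work also gives the exact error of deleting nodes from a positive system. These results concern reduced models other than the Kron-reduced one.

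Kron reduction was applied to CRN in [6], [7], and in [7] the complexes are selected by simulation. Elimination of fast intermediates is justified asymptotically in [8]. The closest result, and to our knowledge the best a priori $\mathcal H_\infty$ bound for Kron reduction of (1), is due to Prawira Negara, Burohman and Jayawardhana [9, Theorem 5.6]. Building on [3], they show that removing a set $S$ of unmeasured complexes gives

$$\|y-\hat y\|_2\le 2\Big(\sum_{i\in S}M_{ii}\sqrt{P_{ii}Q_{ii}}\Big)\|u\|_2, \tag{2}$$

where $M=-A^{-1}$ and $P,Q$ are diagonal generalized Gramians. Their proof needs detailed balance or an additional frequency-domain condition, and the general complex-balanced case is left open [9, Remark 5.4]. No lower bound accompanies (2).

This paper improves (2) in three ways, for stable networks and unmeasured $S$.

- We prove a stronger form of (2) without any balance assumption.
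- We introduce indices $h_i$ and prove, as our main result, that the error $E$ of a reduced model of order $r$ satisfies
$$\max_{i\in S}h_i\le\|E\|_\infty\le\Big(\frac r\pi+155\Big)\sum_{i\in S}h_i .$$
Under detailed balance the factor is $\sqrt{2er}+33$. The overestimation is thus bounded uniformly in the rate constants, which fails for (2) already when $n=2$.
- We show that the terms $r/\pi$ and $\sqrt{2er}$ are optimal.

Section II fixes the notation and Section III treats the Gramian bound. Section IV relates the error to the resolvent on the positive real axis. Section V contains the main theorem and its optimality, and Sections VI and VII give examples and conclusions.

## II. Preliminaries

The symbols $\le$ and $|\cdot|$ act entrywise, $\preceq$ is the semidefinite order, $\|\cdot\|$ is the Euclidean or spectral norm, and $j^2=-1$. If $|X|\le Y$, then $\|X\|\le\|Y\|$, and $\|Y\|=c^TYv$ for some non-negative unit vectors $c,v$.

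### A. Open SS CRN and their Kron reduction

The matrix $A$ in (1) is Metzler, that is, non-negative off the diagonal. Throughout, we assume that $A$ is Hurwitz and that $B,C\ge0$. Stability means that an outflow can be reached from every complex. The network is *detailed-balanced* if $A\Xi$ is symmetric for some positive diagonal matrix $\Xi$.

Let $S$ be a set of $n-r$ complexes, $1\le r<n$, and let $\Pi=\sum_{i\in S}e_ie_i^T$. We always assume that $S$ is *unmeasured*, meaning $C\Pi=0$. With block index 1 for the retained complexes and 2 for $S$, the Kron-reduced model is

$$\hat A=A_{11}-A_{12}A_{22}^{-1}A_{21},\qquad \hat B=B_1-A_{12}A_{22}^{-1}B_2,\qquad \hat C=C_1 .$$

It is well defined because principal submatrices of a Hurwitz Metzler matrix are Hurwitz [10, Ch. 6]. Let $G,\hat G$ be the full and reduced transfer matrices, and put $E=\hat G-G$. Then $\|E\|_\infty$ is the least $\gamma$ such that $\|y-\hat y\|_2\le\gamma\|u\|_2$ for all $u\in\mathcal L_2$ and zero initial states.

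### B. A two-parameter resolvent

Define

$$N(z,s)=\big(z(I-\Pi)+s\Pi-A\big)^{-1},$$

$$\Psi(z,s)=CN(z,s)B,\qquad \Gamma(z,s)=CN(z,s)\Pi N(z,s)B .$$

The following comparison is classical and holds for any index set $S$.

**Lemma 2.1.** *If $\operatorname{Re}z\ge z'\ge0$ and $\operatorname{Re}s\ge s'\ge0$, then $N(z,s)$ exists and $|N(z,s)|\le N(z',s')\le M$.*

*Proof.* Write $A=A_{\rm off}-\Lambda$, where $A_{\rm off}\geq0$ is the off-diagonal part. Then $\Lambda$ has positive diagonal and $\Lambda^{-1}A_{\rm off}$ has spectral radius less than one [10, Ch. 6]. With $D=z(I-\Pi)+s\Pi$, the claims follow by termwise comparison in the series $\sum_{k\ge0}((D+\Lambda)^{-1}A_{\rm off})^k(D+\Lambda)^{-1}$. $\square$

In particular, $\hat A$ is Hurwitz. Block inversion gives $G(s)=\Psi(s,s)$ and $\hat G(s)=\Psi(s,0)$. The resolvent identity gives

$$\Psi(z,s)-\Psi(z,s')=(s'-s)\,CN(z,s)\Pi N(z,s')B . \tag{3}$$

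Hence $\partial_s\Psi=-\Gamma$ and

$$E(s)=s\,CN(s,0)\Pi N(s,s)B . \tag{4}$$

**Example 2.2.** For $\kappa>0$, consider $X_1\rightleftharpoons X_2$ with

$$A=\begin{bmatrix}-\kappa-\kappa^3&1\\ \kappa&-1\end{bmatrix},\qquad B=\begin{bmatrix}\kappa^3\\0\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},$$

and $S=\{2\}$. This network is detailed-balanced, with $(MB)_2=\kappa$ and $M_{22}=1+\kappa^{-2}$. Since $CN(s,0)e_2=1/(s+\kappa^3)$, Lemma 2.1 and (4) give $\|E\|_\infty\le\kappa$.

## III. Generalized Gramians without detailed balance

As in [9, Definition 5.1], generalized Gramians are non-negative diagonal matrices $P,Q$ with

$$AP+PA^T+BB^T\preceq0,\qquad A^TQ+QA+A^TC^TCA\preceq0 . \tag{5}$$

**Proposition 3.1.** *Let $P,Q$ be generalized Gramians of a stable open SS CRN, and let $S$ be unmeasured. Then $W:=QM+M^TQ\succeq0$ and*

$$\|E\|_\infty\le\|W^{1/2}\Pi MB\|\le\sum_{i\in S}\sqrt{2M_{ii}Q_{ii}}\;\|e_i^TMB\|\le2\sum_{i\in S}M_{ii}\sqrt{P_{ii}Q_{ii}} . \tag{6}$$

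*In particular, (2) holds without detailed balance.*

*Proof.* Congruence transformations of (5) by $M$ give $MBB^TM^T\preceq MP+PM^T$ and $W\succeq C^TC$.

Fix $s=j\omega$ and a complex vector $v$. Put $\xi=\Pi N(s,s)Bv$ and $x=N(s,0)\xi$. Then $Ax=s(I-\Pi)x-\xi$, so $C\Pi=0$ and (4) yield $CAx=sCx=E(s)v$. The number $s\,x^*Q(I-\Pi)x$ is imaginary, and $|x|\le M|\xi|$. Therefore

$$\|E(s)v\|^2\le-2\operatorname{Re}x^*QAx=2\operatorname{Re}x^*Q\xi\le|\xi|^TW|\xi| .$$

Since $W\ge0$ entrywise and $|\xi|\le\Pi MB|v|$, the first inequality in (6) follows. The second is the triangle inequality, with $\|W^{1/2}e_i\|^2=2M_{ii}Q_{ii}$. The third follows from $\|e_i^TMB\|^2\le2M_{ii}P_{ii}$. $\square$

**Example 2.2 (continued).** The $(2,2)$ entry of the second inequality in (5) forces $Q_{22}\ge1/2$. Every bound in (6) is therefore at least $\kappa\sqrt{1+\kappa^{-2}}>1$, while the error is at most $\kappa$. No choice of Gramians keeps the overestimation bounded as $\kappa\to0$.

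## IV. Analysis of the error along the real axis

### A. Dilution indices

**Definition 4.1.** The *dilution index* of complex $i$ is

$$h_i=\sup_{\sigma>0}\ \sigma\,\|C(\sigma I-A)^{-1}e_i\|\,\|e_i^T(\sigma I-A)^{-1}B\| .$$

For the set $S$ we put

$$h(S)=\sup_{\sigma>0}\sigma\big\|C(\sigma I-A)^{-1}\Pi(\sigma I-A)^{-1}B\big\|,\qquad H=\sum_{i\in S}h_i .$$

The matrix in $h(S)$ is $\Gamma(\sigma,\sigma)$. It is a sum of non-negative rank-one terms, so $\max_{i\in S}h_i\le h(S)\le H$.

To interpret the index, suppose that every species is washed out at rate $\sigma$. Then $h_i$ is the largest sensitivity, over $\sigma$, of the DC gain to a relative change in the wash-out rate of species $i$. For each $\sigma$, one factorization of $\sigma I-A$ serves all complexes, and no matrix inequality has to be solved.

### B. Domination property

Lemma 2.1 compares the imaginary axis with the origin, which discards all information on time scales. The next result compares it with the positive real axis. Cases (a) and (b) adapt the invariant-polygon argument that Dmitriev and Dynkin [11] used to locate eigenvalues of stochastic matrices. Case (c) uses the standard last-exit decomposition of a Green's function.

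**Proposition 4.2.** *Let $\omega,\epsilon>0$ and $\omega',\delta,\eta\ge0$. Suppose that one of the following holds:*

*(a) $r(\epsilon+\delta)^2\le4\pi\delta$;*

*(b) $\delta=0$ and $\epsilon\le\pi/\sqrt{rn}$;*

*(c) $\delta=0$ and the network is detailed-balanced.*

*Then*

$$\big|N\big(j\omega,\ \eta+(\delta+j)\omega'\big)\big|\le(1+\epsilon^2)^{r/2}\,N(\epsilon\omega,\eta). \tag{7}$$

*Proof.* Replacing $A$ by $A-\eta\Pi$, we may assume $\eta=0$. By continuity, we may also assume $\omega'>0$ and, in case (a), strict inequality. Put $U=N(j\omega,(\delta+j)\omega')$ and $V=N(\epsilon\omega,0)$.

*Cases (a) and (b).* Take a strictly positive vector $b$, and let $v=Vb>0$ and $w_i=(Ub)_i/v_i$. It suffices to show that $|w_i|\le(1+\epsilon^2)^{r/2}$, since $b$ may then tend to any coordinate vector.

Set $(\omega_i,t_i)=(\omega,\epsilon)$ for $i\notin S$ and $(\omega_i,t_i)=(\omega',-\delta)$ for $i\in S$. From the $i$-th equation for $Ub$ we subtract $w_i$ times the $i$-th equation for $v$, and obtain

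$$\omega_iv_i(j-t_i)w_i=\sum_{k\ne i}A_{ik}v_k(w_k-w_i)+b_i(1-w_i). \tag{8}$$

Let $\mathcal P$ be the convex hull of $0,1,w_1,\dots,w_n$, and let $w_i\notin\{0,1\}$ be a vertex. The direction $-w_i$ points from $w_i$ into $\mathcal P$, and by (8) so does $(j-t_i)w_i$. Thus $\mathcal P$ has non-empty interior. Let $w'$ be the next vertex counterclockwise, and write $w'/w_i=1+de^{j\alpha}$ with $d>0$.

The angle of $\mathcal P$ at $w_i$ is less than $\pi$ and contains both directions. Hence $0<\alpha\le\pi/2+\arctan t_i$, which implies $\cos\alpha+t_i\sin\alpha\ge0$. It follows that $w'\neq0$, that $g_i:=\arg(w'/w_i)\in(0,\pi)$, and that $\operatorname{Re}(w'/w_i)+t_i\operatorname{Im}(w'/w_i)\ge1$. Equivalently,

$$|w_i|\le(\cos g_i+t_i\sin g_i)\,|w'| . \tag{9}$$

The factor in (9) is at most $\sqrt{1+\epsilon^2}$ for $i\notin S$, and at most $1$ for $i\in S$.

Start at a vertex of largest modulus and move counterclockwise. If we reach the vertex $1$, each index has been used at most once, and (9) gives the claim.

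Otherwise we return to the starting vertex. Then $\sum g_i\ge2\pi$, and the product of the factors in (9) is at least one. The function $g\mapsto\ln(\cos g+t_i\sin g)$ is defined on $[0,g_i]$. It has value $0$ and slope $t_i$ at $0$, and second derivative at most $-1$. For every $\mu>0$, therefore,

$$\ln(\cos g_i+t_i\sin g_i)\le t_ig_i-\tfrac12g_i^2\le-\mu g_i+\tfrac12(t_i+\mu)^2 .$$

Summing over the vertices gives

$$4\pi\mu\le r(\epsilon+\mu)^2+(n-r)(\mu-\delta)^2 .$$

In case (a), the choice $\mu=\delta$ is a contradiction. In case (b), take $\mu=\pi/n$. The right-hand side equals $r\epsilon^2+2r\epsilon\mu+n\mu^2$, which is at most $(2+2\sqrt{r/n})\pi^2/n<4\pi\mu$. This is again a contradiction.

*Case (c).* We use induction on the number $r$ of retained complexes. For $r=0$, (7) is Lemma 2.1.

Let $r\geq1$ and $D=\omega(I-\Pi)+\omega'\Pi$. The matrix $D^{-1}A$ is diagonally similar to $(D\Xi)^{-1/2}A\Xi(D\Xi)^{-1/2}$, which is symmetric and negative definite. Each diagonal entry of $(sD-A)^{-1}$ thus has the form $\sum_lc_l/(s+\lambda_l)$ with $c_l\ge0$ and $\lambda_l>0$. Since $\epsilon+\lambda\le\sqrt{1+\epsilon^2}\,|j+\lambda|$,

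$$|U_{kk}|\le\sqrt{1+\epsilon^2}\,N(\epsilon\omega,\epsilon\omega')_{kk}\le\sqrt{1+\epsilon^2}\,V_{kk}.$$

Fix $k\notin S$, and define $U^{(k)},V^{(k)}$ like $U,V$ after deleting row and column $k$ of $A$. This submatrix is detailed-balanced and has $r-1$ retained indices. For $i\ne k$,

$$U_{ik}=\sum_{l\ne k}U^{(k)}_{il}A_{lk}U_{kk},\qquad V_{ik}=\sum_{l\ne k}V^{(k)}_{il}A_{lk}V_{kk}.$$

The induction hypothesis now proves (7) for the retained columns $U_{\cdot1}$. The other columns satisfy

$$U_{\cdot2}=\Big(U_{\cdot1}A_{12}+\begin{bmatrix}0\\I\end{bmatrix}\Big)(j\omega'I-A_{22})^{-1}.$$

The same identity holds for $V$ with last factor $-A_{22}^{-1}$. As $|(j\omega'I-A_{22})^{-1}|\le-A_{22}^{-1}$, the proof is complete. $\square$

### C. Summation property

A set of complexes may act on many time scales, whereas each index $h_i$ records a single peak. The next two propositions show that the sum of these peaks nevertheless controls the total effect.

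Fix non-negative unit vectors $c,v$. For $z,\eta\ge0$ and $i\in S$, put $\psi=c^T\Psi v$ and

$$p_i(z,\eta)=c^TCN(z,\eta)e_i,\qquad q_i(z,\eta)=e_i^TN(z,\eta)Bv,\qquad f_i=\sqrt{p_iq_i}.$$

By Lemma 2.1, the vectors $p,q,f\in\mathbb R^S$ are non-negative and non-increasing in both arguments. In particular,

$$f_i(z,\eta)^2\le f_i(\eta,\eta)^2\le h_i/\eta\qquad(0<\eta\le z). \tag{10}$$

We also have $-\partial_\eta\psi=c^T\Gamma v=\|f\|^2$. By (3), for $\eta\ne\tau$,

$$\langle p(z,\eta),q(z,\tau)\rangle=\langle p(z,\tau),q(z,\eta)\rangle=\frac{\psi(z,\eta)-\psi(z,\tau)}{\tau-\eta}. \tag{11}$$

**Proposition 4.3.** *For every $z>0$, $\|E(z)\|\le\pi^2H$.*

*Proof.* For an interval $\mathcal I\subset[0,z]$, define

$$\Delta=\int_{\mathcal I}\|f(z,\eta)\|^2d\eta,\qquad J=\int_{\mathcal I}f(z,\eta)\,\frac{d\eta}{\sqrt\eta}\in\mathbb R^S .$$

Write $\sqrt h=(\sqrt{h_i})_{i\in S}$. By (10),

$$\Delta\le\langle\sqrt h,J\rangle . \tag{12}$$

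For $\eta<\tau$, the Cauchy–Schwarz inequality and (11) give

$$\langle f(z,\eta),f(z,\tau)\rangle=\sum_{i\in S}\sqrt{p_i(z,\eta)q_i(z,\tau)}\sqrt{p_i(z,\tau)q_i(z,\eta)}\le\frac1{\tau-\eta}\int_\eta^\tau\|f(z,\xi)\|^2d\xi .$$

For every $\xi>0$, the substitution $\eta=t\tau$ shows that

$$2\int_\xi^\infty\!\!\int_0^\xi\frac{d\eta\,d\tau}{\sqrt{\eta\tau}\,(\tau-\eta)}=2\int_0^1\frac{\ln(1/t)}{\sqrt t\,(1-t)}dt=2\sum_{k\ge0}\frac1{(k+\frac12)^2}=\pi^2 .$$

Expanding $\|J\|^2$ as a double integral and applying Tonelli's theorem, we get

$$\|J\|^2\le\pi^2\Delta . \tag{13}$$

By (12) and (13), $\Delta^2\le H\|J\|^2\le\pi^2H\Delta$, so $\Delta\le\pi^2H$. For $\mathcal I=[0,z]$ we have $\Delta=\psi(z,0)-\psi(z,z)=c^TE(z)v$. Since $E(z)\ge0$ by (4), maximizing over $c,v$ proves the claim. $\square$

Without detailed balance, we also need an estimate along a parabola in the $(z,\eta)$ plane. It is this estimate that makes our constants independent of $n$.

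**Proposition 4.4.** *For every $\sigma>0$,*

$$\Big\|\int_0^\sigma\Gamma(\sqrt{\sigma\eta},\eta)\,d\eta\Big\|\le40H .$$

*Proof.* It suffices to bound $\int_0^\sigma\|f(\sqrt{\sigma\eta},\eta)\|^2d\eta$. For $l\ge0$, put

$$a_l=16(3/2)^l,\qquad \eta_l=\sigma e^{-a_l},\qquad z_l=\sigma e^{-3a_l/4},\qquad \mathcal I_l=[\eta_{l+1},\eta_l].$$

By (10), the interval $[\eta_0,\sigma]$ contributes at most $16H$. On $\mathcal I_l$ we have $\eta\le z_l\le\sqrt{\sigma\eta}$. Let $\Delta_l,J_l$ be the quantities of the preceding proof for $(z,\mathcal I)=(z_l,\mathcal I_l)$. By monotonicity, $\mathcal I_l$ contributes at most $\Delta_l$.

We next show that non-adjacent vectors $J_l$ are almost orthogonal. Let $m\le l-2$, $\eta\in\mathcal I_l$, $\tau\in\mathcal I_m$ and $z=z_l$. Then $z<\eta_{l-1}\le\tau\le z_m$. Write

$$\bar p=p(z,0),\quad \bar q=q(z,0),\quad p^0=p(z,z),\quad p'=p(z_m,\tau),\quad q'=q(z_m,\tau).$$

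Monotonicity, (10), (11) and Proposition 4.3 give

$$\langle p',\bar q\rangle\le\langle p^0,\bar q\rangle\le\frac{\pi^2H}z,\qquad \langle p',q'\rangle\le\frac H\tau .$$

Since $q'\le q(z,\tau)$, they also give

$$\langle\bar p-p^0,q'\rangle\le\frac{\psi(z,0)-\psi(z,\tau)}\tau-\frac{\psi(z,z)-\psi(z,\tau)}{\tau-z}\le\frac{\psi(z,0)-\psi(z,z)}{\tau}\le\frac{\pi^2H}\tau .$$

Now $f_i(z,\eta)\le\sqrt{p_i^0\bar q_i}+\sqrt{(\bar p_i-p_i^0)\bar q_i}$. By Cauchy–Schwarz,

$$\langle f(z,\eta),f(z_m,\tau)\rangle\le\sqrt{\langle p^0,\bar q\rangle\langle p',q'\rangle}+\sqrt{\langle\bar p-p^0,q'\rangle\langle p',\bar q\rangle}\le\frac{(\pi+\pi^2)H}{\sqrt{z\tau}} .$$

Integrating against $(\eta\tau)^{-1/2}$ and summing over $m$ yields

$$\sum_{m\le l-2}\langle J_l,J_m\rangle\le2(\pi+\pi^2)H\sqrt{\frac{\eta_l}{z_l}}\,\ln\frac{\sigma}{\eta_{l-1}}=2(\pi+\pi^2)H\,a_{l-1}e^{-a_l/8}.$$

The series $\sum_{l\ge2}a_{l-1}e^{-a_l/8}$ has first term $24e^{-4.5}<0.267$ and successive ratios at most $1.5e^{-2.25}<0.16$. Its sum is therefore less than $0.32$, and

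$$2\sum_{l\geq2}\sum_{m\le l-2}\langle J_l,J_m\rangle\le17H .$$

Let $\Delta^*$ and $J^*$ be the sums of $\Delta_l$ and $J_l$ over the indices of one parity. They are finite because $f$ is bounded. By (12) and (13),

$$(\Delta^*)^2\le H\|J^*\|^2\le H(\pi^2\Delta^*+17H),$$

so $\Delta^*\le12H$. The whole integral is at most $16H+2\cdot12H=40H$. $\square$

## V. Selection of removed complexes via dilution indices

### A. Two-sided error bound

**Theorem 5.1.** *Consider an open SS CRN (1) with $A$ Hurwitz and $B,C\ge0$. Let its Kron reduction of order $r$, $1\le r<n$, be obtained by removing an unmeasured set $S$. Then*

$$\max_{i\in S}h_i\le h(S)\le\|E\|_\infty\le\frac r\pi\,h(S)+155\sum_{i\in S}h_i \tag{14}$$

*and*

$$\|E\|_\infty\le e^{\pi^2/n}\Big(\frac{\sqrt{rn}}\pi\,h(S)+2\pi^2\sum_{i\in S}h_i\Big). \tag{15}$$

*If the network is detailed-balanced, or if $n\le19$, then also*

$$\|E\|_\infty\le\sqrt{2er}\;h(S)+33\sum_{i\in S}h_i . \tag{16}$$

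*Proof.* By (4) and Lemma 2.1, $E(\sigma)\ge\sigma\Gamma(\sigma,\sigma)\ge0$ for $\sigma>0$. The maximum principle gives $\|E(\sigma)\|\le\|E\|_\infty$, which proves the lower bound.

For the upper bounds, fix $\omega,\epsilon>0$ and put $\sigma=\epsilon\omega$ and $K=(1+\epsilon^2)^r$. We split $E(j\omega)=\Psi(j\omega,0)-\Psi(j\omega,j\omega)$ by moving the second argument from $0$ to $j\omega$ through the right half-plane.

*Proof of (15) and (16).* With the intermediate points $\sigma$ and $\sigma+j\omega$, identity (3) gives

$$\begin{aligned}E(j\omega)={}&\sigma\,CN(j\omega,0)\Pi N(j\omega,\sigma)B+j\omega\,CN(j\omega,\sigma)\Pi N(j\omega,\sigma+j\omega)B\\&-\sigma\,CN(j\omega,j\omega)\Pi N(j\omega,\sigma+j\omega)B .\end{aligned}$$

Suppose that case (b) or (c) of Proposition 4.2 holds, and apply (7) to each resolvent with $\omega'\in\{0,\omega\}$. The first and third terms are each bounded entrywise by $KE(\sigma)$, and the second by $K\omega\Gamma(\sigma,\sigma)$. Proposition 4.3 then gives

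$$\|E(j\omega)\|\le K\big(\epsilon^{-1}h(S)+2\pi^2H\big).$$

The choice $\epsilon=\pi/\sqrt{rn}$ proves (15). The choice $\epsilon=1/\sqrt{2r}$ is admissible under detailed balance, and also when $n\le19<2\pi^2$. It gives $K\le\sqrt e$, and (16) follows because $2\pi^2\sqrt e<33$.

*Proof of the upper bound in (14).* Take $\epsilon=\min\{\pi/r,1/\sqrt{2r}\}$, so that $K\le\sqrt e$. For $0<\theta\le1$, the pair $(\theta\epsilon,\theta^2\epsilon)$, in the role of $(\epsilon,\delta)$, satisfies condition (a) of Proposition 4.2, since $r\epsilon(1+\theta)^2\le4\pi$. Taking $\theta=1$ and $\omega'=0$ gives

$$|N(j\omega,\eta)|\le\sqrt K\,N(\sigma,\eta)\qquad(\eta\ge0).$$

Taking $\theta=\sqrt{\eta/\sigma}$ and $\omega'=\omega$ gives

$$|N(j\omega,2\eta+j\omega)|\le\sqrt K\,N(\sqrt{\sigma\eta},\eta)\qquad(0<\eta\le\sigma).$$

With the intermediate points $\sigma$ and $2\sigma+j\omega$, we have

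$$\begin{aligned}E(j\omega)={}&\sigma\,CN(j\omega,0)\Pi N(j\omega,\sigma)B+(\sigma+j\omega)\,CN(j\omega,\sigma)\Pi N(j\omega,2\sigma+j\omega)B\\&-2\int_0^\sigma\Gamma(j\omega,2\eta+j\omega)\,d\eta .\end{aligned}$$

Consequently,

$$|E(j\omega)|\le K\Big(E(\sigma)+(1+\epsilon^{-1})\,\sigma\Gamma(\sigma,\sigma)+2\int_0^\sigma\Gamma(\sqrt{\sigma\eta},\eta)\,d\eta\Big).$$

Propositions 4.3 and 4.4, together with $h(S)\le H$, yield

$$\|E(j\omega)\|\le\frac K\epsilon h(S)+\sqrt e\,(\pi^2+81)H\le\frac K\epsilon h(S)+150H .$$

It remains to check that $K/\epsilon\le r/\pi+5$. If $r\le2\pi^2$, then $K/\epsilon\le\sqrt{2er}\le r/\pi+e\pi/2$. If $r>2\pi^2$, then $K/\epsilon\le e^{\pi^2/r}r/\pi\le r/\pi+1.3\pi$, because $e^t\le1+1.3t$ on $[0,\frac12]$. Both additive constants are less than 5. $\square$

The upper bound in (14) is at most $r/\pi+155(n-r)$ times the true error. It need not be smaller than (6) for every network. The minimum of the two, however, has this guarantee and never exceeds (2). The theorem also gives a selection rule with a guarantee relative to the best possible choice.

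**Corollary 5.2.** *Under the hypotheses of Theorem 5.1, let $S^*$ consist of the $n-r$ unmeasured complexes with the smallest indices. The error of removing $S^*$ is at most $(r/\pi+155)(n-r)$ times the error of removing any other $n-r$ unmeasured complexes. Under detailed balance the factor is $(\sqrt{2er}+33)(n-r)$.*

*Proof.* Every competing set contains an index at least as large as $h^*=\max_{i\in S^*}h_i$, so its error is at least $h^*$. For $S^*$, apply (14) or (16) with $h(S^*)\le H\le(n-r)h^*$. $\square$

### B. Optimality of the constants

Let $c(n,r)$ be the least constant such that $\|E\|_\infty\le c(n,r)\sum_{i\in S}h_i$ for all networks and sets in Theorem 5.1. Let $c_{\rm db}(n,r)$ be the corresponding constant for detailed-balanced networks.

**Proposition 5.3.** *For all $n>r\ge3$,*

$$\sqrt{e(2r-1)}\le c_{\rm db}(n,r)\le\sqrt{2er}+33,$$

$$e^{-8\pi^2/r}\cot\frac\pi r\le c(n,r)\le\frac r\pi+155 .$$

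*Thus $c_{\rm db}(n,r)=\sqrt{2er}+O(1)$ and $c(n,r)=r/\pi+O(1)$, uniformly in $n$.*

*Proof.* The upper bounds follow from Theorem 5.1.

For the lower bounds, take a network $(A_0,B_0,C_0)$ with $r$ complexes, one input and one output, and fix a complex $k$. Add a set $S$ of $d=n-r$ complexes through reactions $X_k\rightleftharpoons X_i$, with forward constant $1$ and backward constant $1/\tau$. This preserves detailed balance, and removing $S$ returns $(A_0,B_0,C_0)$. The enlarged network has

$$G(s)=C_0\Big(sI+\frac{d\tau s}{1+\tau s}e_ke_k^T-A_0\Big)^{-1}B_0 .$$

Put $F(s)=C_0(sI-A_0)^{-1}e_ke_k^T(sI-A_0)^{-1}B_0$. Then $E(j\omega)/(d\tau)\to j\omega F(j\omega)$ as $\tau\to0$.

At $(z,\eta)=(\sigma,\sigma)$ and for $i\in S$, we have $p_i=p_k/(1+\tau\sigma)$ and $q_i=\tau q_k/(1+\tau\sigma)$, where $p_k,q_k$ are defined like $p_i,q_i$. The comparison in Lemma 2.1 gives $p_kq_k\le F(\sigma)$. Hence $H\le d\tau\sup_\sigma\sigma F(\sigma)$, and the best constant is at least

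$$\rho=\frac{\sup_{\omega>0}\omega|F(j\omega)|}{\sup_{\sigma>0}\sigma F(\sigma)} .$$

*A reversible path.* Let $A_0=-I+\beta T$, where $T$ is the adjacency matrix of the path $1,\dots,r$ and $0<\beta<1/2$. Take $B_0=C_0^T=e_1$ and $k=r$. Then $F(s)=\beta^{2r-2}\det(sI-A_0)^{-2}$, and the eigenvalues of $-A_0$ lie in $[1-2\beta,1+2\beta]$. As $\beta\to0$,

$$\rho\to\frac{\sup_\omega\omega(1+\omega^2)^{-r}}{\sup_\sigma\sigma(1+\sigma)^{-2r}}=\sqrt{2r-1}\Big(\frac{2r}{2r-1}\Big)^r\ge\sqrt{e(2r-1)} .$$

*An irreversible cycle.* Take $X_1\to\dots\to X_r\to X_1$ with unit rate constants and outflow constant $\delta=1-\cos(2\pi/r)$ at every complex. Let $B_0=e_1$, $C_0=e_r^T$ and $k=1$. With $w=s+1+\delta$,

$$F(s)=\frac{w^{r-1}}{(w^r-1)^2}.$$

For real $w>1$, the arithmetic–geometric mean inequality gives $w^r-1\ge r(w-1)w^{(r-1)/2}$. Thus $\sigma F(\sigma)\le\sigma/(r(\sigma+\delta))^2\le1/(4r^2\delta)$.

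At $s=j\sin(2\pi/r)$ we have $w=e^{2\pi j/r}+2\delta$, so $|w|\ge1$ and $|w^r-1|\le2r\delta e^{2r\delta}$. Since $\delta\le2\pi^2/r^2$,

$$\rho\ge e^{-4r\delta}\,\frac{\sin(2\pi/r)}\delta\ge e^{-8\pi^2/r}\cot\frac\pi r .\qquad\square$$

**Remark 5.4.** The sum in (14) cannot be replaced by $h(S)$ if the constants are to be independent of $n$. Take $r=1$, outflow constant $\mu$ at $X_1$ and $y=\mu x_1$. Let each removed complex $X_i$ receive the inflow $u$ and react to $X_1$ with constant $2^i$. Then

$$h(S)\le\sup_\sigma\sum_i\frac{2^i\sigma}{(\sigma+2^i)^2}\le4,\qquad E(s)=\frac\mu{s+\mu}\sum_i\frac s{s+2^i},$$

and $\|E\|_\infty\to n-1$ as $\mu\to\infty$.

## VI. Examples

### A. A reversible pair

In Example 2.2,

$$h_2=\sup_{\sigma>0}\frac{\kappa^4\sigma}{\big(\sigma^2+(1+\kappa+\kappa^3)\sigma+\kappa^3\big)^2}.$$

The denominator is at least $(\sigma+\kappa^3)^2$, so $h_2\le\kappa/4$. Evaluating at $\sigma=\kappa^3$ bounds $h_2$ from below. Theorem 5.1 then gives

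$$\frac\kappa{(2+\kappa+2\kappa^3)^2}\le\|E\|_\infty\le9\kappa .$$

The indices thus identify the exact order of the error as $\kappa\to0$, whereas (2) stays above $1$.

### B. McKeithan's network

The T-cell receptor model in [9, Section VI-B] has $n=21$ complexes and is not detailed-balanced. The use of (2) there rests on an additional frequency-domain condition, which Proposition 3.1 makes unnecessary.

When a single unmeasured complex $i$ is removed, $r=20$ and (15) gives

$$h_i\le\|E\|_\infty\le43\,h_i .$$

The upper bound is therefore at most 43 times the true error. Every Gramian bound in [9, Table III] exceeds the error reported beside it by a factor of more than 400. On the basis of those reported values, the new bound is at least nine times smaller for each unmeasured complex.

## VII. Conclusions

For stable open SS CRN with unmeasured removed complexes, the Gramian bound of [9] holds in a sharper form and without detailed balance. The dilution indices bound the error from both sides, uniformly in the rate constants, and give a selection rule with a guarantee. The best constant in the additive bound is $r/\pi+O(1)$ in general and $\sqrt{2er}+O(1)$ under detailed balance. We have not optimized the constants 155 and 33, and the results do not cover networks with nonlinear kinetics.
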